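# Classification up to Proper Homotopy of the Weakly Efficient Solution Sets of Continuous Tame Convex Vector Optimization Problems, and Applications

Claude

*Autonomous unpublished manuscript*

Huang and Yang showed that the set $W$ of weakly efficient solutions of a convex vector optimization problem in $\mathbb R^n$ is nonempty and compact exactly when the set $\Sigma$ of unit recession directions of the individual objectives is empty. We study what happens when $\Sigma$ is not empty. For lower semicontinuous extended vector-valued objectives, the compactly supported cohomology of $W$ is the reduced cohomology of $\Sigma$, shifted by one. For continuous objectives and semialgebraic (or o-minimal) data, we classify $W$ up to proper homotopy. An unbounded $W$ is equivalent to the infinite cone over $\Sigma$ with a half-cylinder $K\times[0,\infty)$ attached along a ray, where $K$ has the homotopy type of $W$. Up to homotopy, a pair $(\Sigma,K)$ of nonempty compact polyhedra occurs if and only if $K$ is contractible or $\Sigma$ is a suspension. As applications, we obtain a formula for the number of ends of $W$, a Helly-type theorem for coercivity when the recession cones contain no lines, and the contractibility of every nonempty $W$ defined by convex polynomials.

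*Key Words:* vector optimization; weakly efficient solution; recession cone; coercivity; proper homotopy.

## 1. INTRODUCTION

If a scalar convex program is solvable, its optimal set is a closed convex set with the same recession cone as the feasible level sets. Its shape at infinity can therefore be read off from the data. For several objectives, the known counterpart is a compactness criterion. Deng [3] proved, for finite convex objectives, that the weakly efficient set is nonempty and compact if and only if each objective has a nonempty compact optimal set. Huang and Yang [11] extended this to lower semicontinuous (l.s.c.) extended vector-valued objectives and to inequality constraints.

Much less is known when the criterion fails. Flores-Bazán [6] and Flores-Bazán and Lara [7] estimated the asymptotic cone of the solution set. The classical topological results of Naccache [13], Warburton [17] and Luc [12] rest on compactness-type assumptions, and those of Hamada et al. [8] on strong convexity. Without such assumptions, Hieu showed that every component of a disconnected weak solution set of a monotone vector variational inequality is unbounded [9]. He recently proved that the weakly efficient set of a convex polynomial problem is connected [10]. In this paper, we ask which shapes an unbounded weakly efficient set can have, and how much of its shape the recession data determine.

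Consider the problem (CVP)

$$\min f(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le 0,\quad j=1,\dots,m,$$

in the setting of [11]. Thus $X\subset\mathbb R^n$ is closed and convex, and the functions $f_1,\dots,f_l,g_1,\dots,g_m:X\to\mathbb R\cup\{+\infty\}$ are l.s.c. and convex. The components $f_i$ of $f$ have a common domain. We denote the feasible set by $X_0$ and assume that $D=X_0\cap\operatorname{dom}f\neq\emptyset$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)$. The weakly efficient set is

$$W=\{x\in D:\text{ there is no }y\in D\text{ with }f(y)<f(x)\}.$$

Set $f_i=+\infty$ outside $X_0$, and let $C_i$ be the common recession cone of the nonempty sublevel sets of $f_i$. By [15, Section 8], $u\in C_i$ if and only if $f_i$ is bounded above on some ray with direction $u$. In that case $f_i$ is nonincreasing on every line with direction $u$. Put

$$C=C_1\cup\dots\cup C_l,\qquad \Sigma=\{u\in C:\|u\|=1\}.$$

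The criterion of [11] says that $W$ is nonempty and compact if and only if $\Sigma=\emptyset$.

The paper is organized as follows. In Section 2, we show that $W$ and $C$ always have the same compactly supported cohomology. The criterion of [11] follows from the case of degree zero. In Section 3, we construct a proper deformation towards $W$ when the objectives are continuous and have no common recession direction. Section 4 contains the main result, Theorem 4.1, which lists all proper homotopy types of weakly efficient sets of continuous tame problems. Sections 5 and 6 contain applications, including a strengthening of the theorem of [10] from connectedness to contractibility.

Three ingredients are classical. The graph of the weighted-sum solution map underlies the connectedness proofs in [13, 17]. Scalarization along a fixed direction is that of Pascoletti and Serafini [14]. Elimination of recession directions is the usual device in Frank–Wolfe type theorems [1].

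We end this section with the notions that we need.

DEFINITION 1.1. A continuous map is *proper* if preimages of compact sets are compact. A *proper homotopy equivalence* is a homotopy equivalence in which both maps and both homotopies are proper. The symbol $\simeq$ denotes ordinary homotopy equivalence. Contractible spaces are nonempty.

Proper homotopy, unlike ordinary homotopy, distinguishes a point, a ray, a line and a plane.

DEFINITION 1.2. For a compact polyhedron $N$, let $c(N)$ be the infinite cone $N\times[0,\infty)/N\times\{0\}$, and let $\operatorname{Susp}N$ be the unreduced suspension. By convention, $c(\emptyset)$ is a point and $\operatorname{Susp}\emptyset$ consists of two points. For compact polyhedra $N,K$ with base points, let

$$T(N,K)=c(N)\cup\big(K\times[0,\infty)\big),$$

where the rays over the two base points are identified.

DEFINITION 1.3. A set or function is *tame* if it is definable in a fixed o-minimal expansion of the real field [5]. The reader may take this to mean semialgebraic. (CVP) is *tame* if $X_0$ and $f$ are tame.

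We write $H^*$ for Alexander–Spanier cohomology with integer coefficients and $H_c^*$ for its compactly supported version. We set $\tilde H^{-1}(\emptyset)=\mathbb Z$. For a closed set $Z\subset\mathbb R^n$, the cohomology at infinity is

$$H^k_\infty(Z)=\varinjlim_r H^k(Z\cap\{\|x\|\ge r\}).$$

The following facts hold for locally closed subsets of Euclidean spaces [2, Chaps. II and IV].

- (T1) If $A$ is closed in $Z$, there is a long exact sequence $\cdots\to H^k_c(Z\setminus A)\to H_c^k(Z)\to H_c^k(A)\to\cdots$.
- (T2) Let $\pi:Z\to Y$ be continuous. If $H_c^*$ vanishes on every fibre, then $H_c^*(Z)=0$. If $\pi$ is proper and its fibres are nonempty, compact and convex, then $\pi^*:H_c^*(Y)\to H_c^*(Z)$ is an isomorphism.
- (T3) For closed $Z$, there is a long exact sequence $\cdots\to H_c^k(Z)\to H^k(Z)\to H^k_\infty(Z)\to\cdots$, natural for closed inclusions.
- (T4) Every cohomology class on a closed subset extends to a neighbourhood. A class that vanishes on a closed subset vanishes on some neighbourhood of it.

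## 2. CHARACTERIZATION OF SOLUTION SETS AT INFINITY FOR EXTENDED VECTOR-VALUED PROBLEMS

In this section, (CVP) satisfies only the assumptions of Section 1. After a translation, $0\in D$. Replacing $f_i$ by $f_i+\sqrt{1+f_i^2}$, we may also assume that $f_i\ge0$. This replacement preserves $W$, the cones $C_i$, convexity, semicontinuity, continuity and tameness. Define

$$U=\bigcup_{i=1}^l\{x:f_i(x)\le f_i(0)\}.$$

The set $U$ is closed and star-shaped about $0$, and it contains both $W$ and $C$.

LEMMA 2.1. *Let $V$ be a nonempty closed convex set with recession cone $Q$, and let $A\subset V$ be closed and convex. Suppose that either $A\ne\emptyset$ and $A$ has recession cone $Q$, or $A=\emptyset$ and $Q$ is not a subspace. Then $H_c^*(V\setminus A)=0$.*

*Proof.* Suppose that $Q$ is not a subspace, and choose $u\in Q$ with $-u\notin Q$. Each line parallel to $u$ meets $V$ in the empty set or in a closed half-line, and $H_c^*$ vanishes on both. Projecting along $u$ and using (T2), we get $H_c^*(V)=0$. Likewise $H_c^*(A)=0$, and (T1) applies.

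Suppose that $Q$ is a subspace. Then $V$ and $A$ are sums of $Q$ and nonempty compact convex subsets of $Q^\perp$. By (T2), their orthogonal projections onto $Q$ induce isomorphisms on $H_c^*$. Hence the restriction $H_c^*(V)\to H_c^*(A)$ is an isomorphism, and (T1) applies again. ■

Let $\Delta$ be the unit simplex in $\mathbb R^l$. For $\lambda\in\Delta$, put $F_\lambda=\sum_{\lambda_i>0}\lambda_if_i$ and

$$W_\lambda=\operatorname{argmin}F_\lambda,\qquad U_\lambda=\{x:F_\lambda(x)\le F_\lambda(0)\},\qquad C_\lambda=\bigcap_{\lambda_i>0}C_i .$$

For $Z\in\{W,U,C\}$, let $\hat Z=\{(\lambda,x):x\in Z_\lambda\}$. Note that $\hat U$ contains $\hat W$ and $\hat C$.

LEMMA 2.2. *For $Z\in\{W,U,C\}$, the set $\hat Z$ is closed, and $(\lambda,x)\mapsto x$ is a proper map of $\hat Z$ onto $Z$ with compact convex fibres. In particular, $W$ is closed.*

*Proof.* Since the $f_i$ are nonnegative and l.s.c., $F_\lambda(x)$ is jointly l.s.c. in $(\lambda,x)$. It is finite exactly when $x\in D$, and it is then linear in $\lambda$. The set $\hat W$ is defined by the inequalities $F_\lambda(x)\le F_\lambda(y)$ for $y\in D$, and $\hat U$ by the one with $y=0$. So both sets are closed and have convex fibres over each $x$.

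The projection of $\hat U$ is clearly $U$. The projection of $\hat W$ is $W$, by separation of $f(x)-\operatorname{int}\mathbb R^l_+$ from the convex set $f(D)+\mathbb R^l_+$.

If $\lambda^k\to\lambda$, the support of $\lambda^k$ eventually contains that of $\lambda$. Hence $\hat C$ is closed. Its fibre over $u\in C$ is the face of $\Delta$ indexed by $\{i:u\in C_i\}$. All three projections are proper because $\Delta$ is compact. ■

THEOREM 2.1. *For every problem (CVP), the restrictions $H_c^*(U)\to H_c^*(W)$ and $H_c^*(U)\to H_c^*(C)$ are isomorphisms. Moreover,*

(i) *$H_c^k(W)\cong\tilde H^{k-1}(\Sigma)$ for all $k\ge0$;*

(ii) *$H^k_\infty(W)\cong H^k(W)\oplus H^k(\Sigma)$ for all $k\ge1$;*

(iii) *the sequence $0\to\mathbb Z\to H^0(W)\oplus H^0(\Sigma)\to H^0_\infty(W)\to0$ is exact, where $1\mapsto(1,1)$.*

*Proof.* Since $f_i\ge0$, the function $F_\lambda$ is bounded above on a ray if and only if each of its summands is. So $C_\lambda$ is the recession cone of $U_\lambda$, and also of $W_\lambda$ when $W_\lambda\ne\emptyset$. If $C_\lambda$ is a subspace, then $F_\lambda$ is constant along it and $U_\lambda\cap C_\lambda^\perp$ is compact, so $W_\lambda\neq\emptyset$. Lemma 2.1 therefore gives

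$$H_c^*(U_\lambda\setminus W_\lambda)=H_c^*(U_\lambda\setminus C_\lambda)=0,\qquad\lambda\in\Delta .$$

Applying (T2) to the projection to $\Delta$, we get $H_c^*(\hat U\setminus\hat W)=H_c^*(\hat U\setminus\hat C)=0$. The first assertion now follows from (T1), Lemma 2.2 and (T2).

The cone $C$ is contractible and $H^*_\infty(C)=H^*(\Sigma)$. Thus (T3) gives $H^k_c(C)\cong\tilde H^{k-1}(\Sigma)$, which proves (i). Since $U$ is also contractible, (T3) and the five lemma show that restriction to $C$ identifies $H^*_\infty(U)$ with $H^*(\Sigma)$.

Finally, compare the sequences (T3) of $U$ and $W$. The restriction maps on $H_c^*$ are isomorphisms, so the two sequences combine into the exact sequence

$$\cdots\to H^k(U)\to H^k(W)\oplus H^k_\infty(U)\to H^k_\infty(W)\to H^{k+1}(U)\to\cdots .$$

As $U$ is contractible, this gives (ii) and (iii). ■

*Remark 2.1.* If $W$ is nonempty and compact, then $H_c^0(W)\ne0$, so $\Sigma=\emptyset$ by (i). Conversely, if $\Sigma=\emptyset$, then $W$ is nonempty by (i), and it is closed in the compact set $U$. This recovers the criterion of [11].

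## 3. CHARACTERIZATION OF SOLUTION SETS FOR JOINTLY COERCIVE PROBLEMS

We keep the normalization of Section 2 and introduce two assumptions.

$(H_1)$ $f$ is finite on $X_0$ and continuous relative to $X_0$.

$(H_2)$ $C_1\cap\dots\cap C_l=\{0\}$.

Assumption $(H_2)$ says that $\max_if_i$ is 0-coercive on $X_0$, that is, it tends to $+\infty$ with $\|x\|$. No single objective needs to be 0-coercive. For $z\in\mathbb R^l$, let

$$M(z)=\{y\in X_0:f(y)\le z\},\qquad \tau(z)=\sup_{y\in X_0}\min_i\,(z_i-f_i(y)).$$

When $M(z)\ne\emptyset$, let $\Pi(x,z)$ be the point of $M(z)$ nearest to $x$.

LEMMA 3.1. *Let $(H_1)$ and $(H_2)$ hold. Then each $M(z)$ is compact and convex, $\tau$ is finite and continuous, and $M(z-\tau(z)e)$ is a nonempty subset of $W$. The map $\Pi$ is continuous on $\{(x,z):\tau(z)>0\}$.*

*Proof.* A nonempty $M(z)$ is closed and convex, with recession cone $\{0\}$. It is therefore compact, and the supremum defining $\tau$ is attained. The function $\tau$ is 1-Lipschitz for the maximum norm. The set $M(z-\tau(z)e)$ consists of the maximizers, and no maximizer can be strictly dominated.

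Let $(x_k,z_k)\to(x,z)$ with $\tau(z)>0$, and choose $\hat y\in X_0$ with $f(\hat y)<z$. The points $\Pi(x_k,z_k)$ are bounded, and any cluster point $y$ lies in $M(z)$. For $w\in M(z)$ and $0<\delta<1$, the point $(1-\delta)w+\delta\hat y$ lies in $M(z_k)$ for large $k$. Letting $k\to\infty$ and then $\delta\to0$, we get $\|x-y\|\le\|x-w\|$. Hence $y=\Pi(x,z)$. ■

The essential word in the next theorem is "proper": the deformation keeps distant points distant.

THEOREM 3.1. *Let $(H_1)$ and $(H_2)$ hold. Then $W\neq\emptyset$. For every neighbourhood $O$ of $W$ in $U$, there is a proper map $\Phi:U\times[0,1]\to U$ such that*

$$\Phi(x,0)=x,\qquad \Phi(x,1)\in O\quad(x\in U),\qquad\Phi(x,s)=x\quad(x\in W,\ 0\le s\le1).$$

*Consequently, $W$ has the cohomology of a point, and $H^*_\infty(W)\cong H^*(\Sigma)$.*

*Proof.* Lemma 3.1 shows that $W\neq\emptyset$. Let $\theta(x)=\tau(f(x))$. This function is continuous and nonnegative, and it vanishes exactly on $W$. Since $f\ge0$,

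$$\theta(x)\le\min_if_i(x)\le\max_if_i(0),\qquad x\in U. \tag{1}$$

Choose an open set $O'\subset\mathbb R^n$ with $W\subset O'$ and $O'\cap U\subset O$. Fix $x\in U$. As $\delta\downarrow0$, the compact sets $M(f(x)-(\theta(x)-\delta)e)$ decrease to a subset of $W$. So one of them lies in $O'$, and half of this $\delta$ works for all points near $x$. A partition of unity gives a continuous function $\varepsilon:U\to(0,\infty)$ with

$$M\big(f(x)-(\theta(x)-\varepsilon(x))e\big)\subset O',\qquad x\in U. \tag{2}$$

Define

$$z(x,s)=f(x)-s\max\{\theta(x)-\varepsilon(x),0\}\,e,\qquad\Phi(x,s)=\Pi(x,z(x,s)).$$

Since $f(\Phi(x,s))\le f(x)$, we have $\Phi(x,s)\in U$. Clearly $\Phi(x,0)=x$, and (2) gives $\Phi(x,1)\in O$. On the neighbourhood $\{\theta<\varepsilon\}$ of $W$, we have $\Phi(x,s)=x$. At a point outside $W$, we have $\tau(z(x,s))\ge\min\{\theta(x),\varepsilon(x)\}>0$. Hence $\Phi$ is continuous by Lemma 3.1.

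Suppose that $\Phi$ is not proper. Then there are $(x_k,s_k)$ such that $\|x_k\|\to\infty$ while $y_k=\Phi(x_k,s_k)$ stays bounded. Passing to a subsequence, assume that $x_k/\|x_k\|\to u$ and that each sequence $f_i(x_k)$ either is bounded or tends to $+\infty$. Let $I$ be the set of indices of the first kind. It is nonempty because $x_k\in U$.

For $i\in I$, we have $u\in C_i$. Thus $y_k+u\in X_0$ and $f_i(y_k+u)\le f_i(y_k)$. For $i\notin I$, the numbers $f_i(y_k+u)$ are bounded by $(H_1)$, whereas $z_i(x_k,s_k)\to+\infty$ by (1). Hence $y_k+u\in M(z(x_k,s_k))$ for large $k$. But

$$\|x_k-y_k-u\|^2-\|x_k-y_k\|^2=1-2\langle x_k-y_k,u\rangle\to-\infty,$$

which contradicts the choice of $y_k$ as the nearest point. So $\Phi$ is proper.

By (T4), any class on $W$ extends to some $O$. Its pullback by $\Phi(\cdot,1)$ is an extension to the contractible set $U$. Thus $W$ has the cohomology of a point, and the last assertion follows from Theorem 2.1. ■

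Huang and Yang point out, citing [16, Example 2.38], that a finite l.s.c. convex function can be unbounded on a compact convex set. This does not affect their criterion or Theorem 2.1. The following example shows that it can affect the topology of $W$.

*Example 3.1.* We construct a semialgebraic problem with finite l.s.c. objectives that satisfies $(H_2)$ and has a noncontractible $W$.

On $P=\{(a,b):a^2\le b\le a\}$, let $\kappa(a,b)=a^3/b^2+a^2$ and $\kappa(0,0)=0$. This function is l.s.c. and convex on $P$, and strictly convex on $\operatorname{int}P$. It increases in $a$ and decreases in $b$. For $0<s\le1/2$, the point $p_s=(s^4,s^7)$ lies in $\operatorname{int}P$, and $\kappa(p_s)\ge s^{-2}$. Let $\ell_s$ be the tangent affine function of $\kappa$ at $p_s$, and put

$$\eta_s=\min\Big\{s,\min_{\partial P}(\kappa-\ell_s)\Big\}>0,\qquad \psi(p,t)=\sup_s\Big[\ell_s(p)+\eta_s\Big(1-\frac t{\kappa(p_s)}\Big)\Big].$$

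On $X_0=P\times[0,\infty)$, take $f_1=b$, $f_2=-a$ and $f_3=\max\{\kappa(p),t,\psi(p,t)\}$. The function $f_3$ is 0-coercive. We have $f_3\ge\kappa$, with equality on $\partial P\times\{0\}$. By the monotonicity of $\kappa$, the loop $\partial P\times\{0\}$ lies in $W$.

Let $t<\kappa(p_s)$. Then $f_3(p_s,t)=\psi(p_s,t)>\kappa(p_s)$. On the other hand, $\lim_{t'\to\infty}\psi(p_s,t')\le\kappa(p_s)$, because $\eta_\sigma\to0$ as $\sigma\to0$. By convexity, a slight increase of $t$ strictly decreases $f_3$. The new point is interior to $X_0$, so $f_3$ is continuous there, and a further small move decreases $f_1$ and $f_2$ as well. Hence $(p_s,t)\notin W$.

A disc spanning the loop in $W$ would project onto $P$. It would therefore contain a point $(p_s,t)$ with $t\ge s^{-2}$ for every $s$, contrary to its compactness.

## 4. CLASSIFICATION OF SOLUTION SETS FOR CONTINUOUS TAME PROBLEMS

We use the triangulation and triviality theorems [5, Chaps. 8 and 9]. For a closed tame set $Z\subset\mathbb R^n$ and large $r$, the *link at infinity* $L(Z)=Z\cap\{\|x\|=r\}$ is a compact polyhedron. The set $Z\cap\{\|x\|\ge r\}$ is homeomorphic to $L(Z)\times[r,\infty)$, with the norm as second coordinate. These structures can be chosen compatibly for finitely many sets. Let $j_Z:L(Z)\to Z$ be the inclusion.

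Call two maps *equivalent* if they are opposite sides of a homotopy commutative square whose other two sides are homotopy equivalences. Then:

(T5) Closed tame sets $Z,Z'$ are properly homotopy equivalent if and only if $j_Z$ and $j_{Z'}$ are equivalent.

Indeed, proper maps induce homotopy classes of maps between links, functorially. Conversely, an equivalence of $j_Z$ and $j_{Z'}$ gives a homotopy equivalence between the compact polyhedral pairs $(Z\cap\{\|x\|\le r\},L(Z))$ and $(Z'\cap\{\|x\|\le r\},L(Z'))$. It extends as a product over the collars.

The space $T(N,K)$ can be realized as a closed semialgebraic set. Its map $j$ is equivalent to the map $N\vee K\to K$ that collapses $N$, where $\vee$ denotes the one-point union. Inclusions of closed tame sets are cofibrations, so the gluing theorem for homotopy equivalences [4, Chap. 5] applies to them.

LEMMA 4.1. *Let $(K_r)_{r>0}$ be a tame decreasing family of compact sets with intersection $K_\infty$. Then $K_\infty\subset K_r$ is a homotopy equivalence for all large $r$.*

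*Proof.* If $K_\infty=\emptyset$, then $K_r=\emptyset$ for large $r$. Otherwise, triviality gives homeomorphisms $h_r$ from a fixed space onto $K_r$, depending continuously on large $r$. For $r<r'$, the maps $h_s$ with $r\le s\le r'$ form a homotopy in $K_r$. So $K_{r'}\subset K_r$ is a homotopy equivalence.

Choose a neighbourhood $O$ of $K_\infty$ in $K_r$ that deformation retracts onto $K_\infty$. For large $r'$, we have $K_\infty\subset K_{r'}\subset O\subset K_r$. Both composites of two consecutive inclusions are homotopy equivalences. Hence all three inclusions are. ■

LEMMA 4.2. *If (CVP) is tame and satisfies $(H_1)$ and $(H_2)$, then $W$ is contractible and $L(W)\simeq\Sigma$.*

*Proof.* Take a regular neighbourhood $O$ of $W$ in $U$ that is a product on the collar at infinity. It admits a proper strong deformation retraction onto $W$. Following the homotopy of Theorem 3.1 by this retraction, we see that $W\subset U$ is a proper homotopy equivalence. The set $U$ is contractible. Since $U$ is star-shaped, the compact sets $\{u:\|u\|=1,\ ru\in U\}$ decrease as $r\to\infty$, and their intersection is $\Sigma$. Lemma 4.1 gives $L(U)\simeq\Sigma$. ■

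To remove $(H_2)$, write $x=(p,t)\in\mathbb R^{n-1}\times\mathbb R$ and $u=(0,1)$. Call a set $Z$ *upward closed* if $Z+su\subset Z$ for all $s\ge0$. Put

$$B(Z)=\{p:\{p\}\times\mathbb R\subset Z\},$$

and identify $B(Z)$ with $B(Z)\times\{0\}\subset Z$.

LEMMA 4.3. *Let $Z$ be closed, tame and upward closed, and let $B=B(Z)$. Let $Y$ be the double mapping cylinder of $Z\leftarrow L(B)\to B$. Then $j_Z$ is equivalent to the natural map $Y\to Z$. In particular, $j_Z$ is a homotopy equivalence if $B=\emptyset$.*

*Proof.* We use the following observation. If $A\subset A'$ are upward closed and agree on some half-space $\{t\ge t_0\}$, then the inclusion is a homotopy equivalence. Indeed, both sets deformation retract vertically onto their common part in that half-space.

Put $Z^+=Z\cap\{t\ge0\}$, $Z^-=B\times(-\infty,0]$ and $Z^0=Z^+\cup Z^-$. By the observation, $Z^0\subset Z$ is a homotopy equivalence. We claim that $L(Z^0)\subset L(Z)$ is one as well. For $\rho,\sigma>0$, let

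$$E=Z\cap\{\|p\|\ge\rho\text{ or }|t|\ge\sigma\}=E_1\cup E_2,$$

where

$$E_1=Z\cap\{\|p\|\ge\rho\text{ or }t\ge\sigma\},\qquad E_2=Z\cap\{\|p\|\le\rho,\ t\le-\sigma\}.$$

The inclusion $Z^0\cap E_1\subset E_1$ is a homotopy equivalence by the observation. The set $E_2$ deformation retracts vertically onto the slice $\{p:\|p\|\le\rho,\ (p,-\sigma)\in Z\}$. As $\sigma\to\infty$, these compact slices decrease to $B\cap\{\|p\|\le\rho\}$. By Lemma 4.1, $Z^0\cap E_2\subset E_2$ is a homotopy equivalence when $\sigma$ is large relative to $\rho$. The same argument with $\|p\|=\rho$ applies to $E_1\cap E_2$. By the gluing theorem, $Z^0\cap E\subset E$ is a homotopy equivalence.

Choose a large $r$, then such an $E$, and then $r'$, so that

$$Z\cap\{\|x\|\ge r'\}\subset E\subset Z\cap\{\|x\|\ge r\}.$$

The composite inclusion is a homotopy equivalence, and so is its restriction to $Z^0$. Thus, in the homotopy category, $L(Z^0)\to L(Z)$ is a retract of the isomorphism $Z^0\cap E\to E$. This proves the claim.

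Now $L(Z^0)$ is the union of $L(Z^+)$ and $L(Z^-)$ along $L(B)$. The set $Z^+\cap\{\|x\|\ge r\}$ is upward closed, so $L(Z^+)\to Z$ is a homotopy equivalence by the observation. Reversing the direction of $t$, we see that $L(Z^-)\to Z^-$ is one too. So is $B\to Z^-$. All these maps are inclusions of subsets of $Z$ containing $L(B)$, and the gluing theorem gives the assertion. ■

Suppose now that $u=(0,1)$ lies in every $C_i$, and let $J=\{i:-u\in C_i\}$. If $J\neq\emptyset$ and $(H_1)$ holds, then $X_0=X_0'\times\mathbb R$, and the $f_i$ with $i\in J$ do not depend on $t$. They define a *reduced problem* on $X'_0\subset\mathbb R^{n-1}$. We denote its sets by $W',C',\Sigma'$.

LEMMA 4.4. *In this situation, under $(H_1)$, the sets $W$ and $C$ are upward closed. If $J=\emptyset$, then $B(W)=B(C)=\emptyset$. Otherwise $B(W)=W'$ and $B(C)=C'$.*

*Proof.* For $s\ge0$, we have $f(x+su)\le f(x)$ and $C_i+su\subset C_i$. This gives the first assertion. When $J\ne\emptyset$, the inclusions $W'\subset B(W)$ and $C'\subset B(C)$ are clear.

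Let $\{p\}\times\mathbb R\subset W$. For $i\notin J$, we have $f_i(p,t)\to+\infty$ as $t\to-\infty$. If $J=\emptyset$ or $p\notin W'$, some $y\in X_0$ satisfies $f_i(y)<f_i(p,0)$ for all $i\in J$. Then $f(y)<f(p,t)$ for sufficiently negative $t$, a contradiction.

Let $\{p\}\times\mathbb R\subset C$. Some $C_i$ contains points $(p,t)$ with $t\to-\infty$. Then $i\in J$, and $C_i$ contains the whole line. ■

LEMMA 4.5. *Let $N$ be a compact polyhedron, possibly empty, and let $K$ be a compact polyhedron with base point $k_0$. There are semialgebraic problems satisfying $(H_1)$ for which, up to homeomorphism,*

(i) *$\Sigma=N$ and $W=c(N)$;*

(ii) *$\Sigma=\operatorname{Susp}N$ and $W=T(\operatorname{Susp}N,K)$.*

*Proof.* (i) Triangulate $N$ with vertex set $V$. Let $F$ range over the maximal faces, with the single face $F=\emptyset$ if $N=\emptyset$. On $\mathbb R^V_+$, take the objectives $q_F(x)=\sum_{v\notin F}x_v$. A point at which some $q_F$ vanishes is weakly efficient. Every other point is strictly dominated by $0$. So $W=C=\bigcup_F\{q_F=0\}$, which is $c(N)$.

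(ii) Place $K$ in a simplex $P=\operatorname{conv}\{a_0,\dots,a_d\}$. Let $\beta(t)=\sqrt{t^2+1}-t$, which is convex and positive, and tends to $0$ as $t\to+\infty$. For $y\in P$ and $t\in\mathbb R$, put

$$\psi(y,t)=\max_{a\in P}\big[\beta(t)\operatorname{dist}(a,K)^2-\|a-y\|^2\big]+\max\{-t,0\}.$$

The function $\|y\|^2+\psi(y,t)$ is convex. Taking $a=y$ shows that $\psi\ge\beta(t)\operatorname{dist}(y,K)^2+\max\{-t,0\}$. If $y\in K$ and $t\ge0$, then $\psi=0$, because $\beta(t)\le1$. Thus $\psi\ge0$, its zero set is $K\times[0,\infty)$, and $\psi(y,t)\to0$ as $t\to+\infty$.

On $P\times\mathbb R\times\mathbb R^V_+$, take the continuous convex objectives

$$f_i=\|y-a_i\|^2+\psi(y,t)+\sum_vx_v\quad(i=0,\dots,d),\qquad f_F=\|y-k_0\|^2+q_F(x).$$

We claim that

$$W=\big(K\times[0,\infty)\times\{0\}\big)\cup\big(\{k_0\}\times\mathbb R\times c(N)\big). \tag{3}$$

A point of the first set with $y=\sum\lambda_ia_i$ minimizes $\sum\lambda_if_i$. A point of the second set minimizes some $f_F$. So both sets lie in $W$.

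Conversely, a point of $W$ minimizes a weighted sum. Suppose that some $f_i$ has positive weight. Comparing $(y,t,x)$ with $(y,t',0)$ as $t'\to+\infty$, we obtain $\psi(y,t)=0$ and $x=0$. If no $f_i$ has positive weight, the minimum value is $0$, so some $f_F$ vanishes. This proves (3).

Finally, $C=\{0\}\times\mathbb R\times c(N)$, and $\mathbb R\times c(N)$ is the cone over $\operatorname{Susp}N$. The two sets in (3) meet in a ray, as required. ■

We now have the main result.

THEOREM 4.1. *Consider tame problems (CVP) whose objective is finite and continuous on $X_0$.*

(i) *If $\Sigma=\emptyset$, then $W$ is compact and contractible. If $W=\emptyset$, then $\Sigma$ is contractible.*

(ii) *If $W$ and $\Sigma$ are nonempty, then $W$ is properly homotopy equivalent to $T(\Sigma,K)$, for a compact polyhedron $K\simeq W$ and suitable base points. In particular,*

$$L(W)\simeq\Sigma\vee W.$$

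(iii) *Let $N$ and $K$ be nonempty compact polyhedra. There is such a problem with $\Sigma\simeq N$ and $W\simeq K$ if and only if $K$ is contractible or $N$ is homotopy equivalent to the suspension of a compact polyhedron.*

*Up to proper homotopy equivalence, the nonempty weakly efficient sets of these problems are therefore exactly the spaces*

$$c(N)\qquad\text{and}\qquad T(\operatorname{Susp}N,K),$$

*where $N$ is any compact polyhedron, possibly empty, and $K$ is any nonempty compact polyhedron.*

*Proof.* If $\Sigma=\emptyset$, then $(H_2)$ holds, and the first part of (i) follows from Lemma 4.2. We prove the following statements by induction on $n$.

(a) If $W=\emptyset$, then $\Sigma$ is contractible.

(b) If $W$ and $\Sigma$ are nonempty, then $j_W$ is equivalent to the collapsing map $\Sigma\vee W\to W$.

(c) Either $W$ is contractible or $\Sigma$ is homotopy equivalent to a suspension.

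If $(H_2)$ holds, as it does for $n=0$, all three follow from Lemma 4.2. Otherwise, choose orthonormal coordinates in which $u=(0,1)$ lies in every $C_i$. The reduced problem, when it exists, is tame and satisfies $(H_1)$.

First apply Lemmas 4.3 and 4.4 to $C$. If $J=\emptyset$, then $\Sigma\simeq C$ is contractible, and so is equivalent to the suspension of a point. If $J\ne\emptyset$, then $\Sigma$ is equivalent to the double mapping cylinder of $C\leftarrow\Sigma'\to C'$. Since $C$ and $C'$ are contractible,

$$\Sigma\simeq\operatorname{Susp}\Sigma'. \tag{4}$$

This proves (c).

Now apply the same lemmas to $W$. Suppose that $J=\emptyset$ or $W'=\emptyset$. Then $j_W$ is a homotopy equivalence. Also $\Sigma$ is contractible; for $J\ne\emptyset$, this follows from (4) and from (a) for the reduced problem. So (a) and (b) hold.

Suppose that $W'\ne\emptyset$. Then $W\neq\emptyset$, and $j_W$ is equivalent to $Y\to W$, where $Y$ is the double mapping cylinder of

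$$W\leftarrow L(W')\to W'.$$

The left arrow factors through the right one. If $\Sigma'=\emptyset$, then $L(W')=\emptyset$ and $W'$ is contractible. Hence $Y=W\sqcup W'\simeq W\vee\operatorname{Susp}\emptyset$.

If $\Sigma'\ne\emptyset$, the induction hypothesis lets us replace the right arrow by the collapsing map $\Sigma'\vee W'\to W'$. Then $Y$ consists of $W$, a cylinder $W'\times[0,1]$ attached to $W$ at one end, and a copy of $\operatorname{Susp}\Sigma'$ attached along an arc $\{w\}\times[0,1]$. Shrinking $[0,1]$ gives $Y\simeq W\vee\operatorname{Susp}\Sigma'$.

In both cases, the map to $W$ collapses the second summand. Together with (4), this proves (b) and completes the induction.

Statement (a) completes the proof of (i). Statement (b) and (T5) give (ii), with $K=W\cap\{\|x\|\le r\}$ for large $r$. In (iii), necessity is (c) and sufficiency is Lemma 4.5. The final assertion follows, since $T(N,K)$ is properly homotopy equivalent to $c(N)$ when $K$ is contractible. ■

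*Remark 4.1.* Theorem 4.1 contains restrictions that the isomorphisms of Theorem 2.1 do not detect. The half-cylinder $S^1\times[0,\infty)$ is on the list. The full cylinder $S^1\times\mathbb R$ has the cohomology groups that Theorem 2.1 prescribes when $\Sigma$ is a circle together with a point. It is not on the list, because both of its ends carry loops that are essential in the whole space. In $T(N,K)$ with $K$ connected, at most one end does.

## 5. APPLICATION I: ENDS, ASYMPTOTIC DIRECTIONS AND COERCIVE SUBFAMILIES

In this section, neither continuity nor tameness is assumed. Let $b(Z)$ and $b_\infty(Z)$ be the ranks of $H^0(Z)$ and $H^0_\infty(Z)$, taken in $\{0,1,\dots,\infty\}$. These are the numbers of components and of ends of $Z$. For tame $Z$, the number of ends is the number of components of $L(Z)$. Let $\Sigma_W$ be the set of all limits of $x_k/\|x_k\|$ with $x_k\in W$ and $\|x_k\|\to\infty$. The outer estimate $\Sigma_W\subset\Sigma$ is immediate from $W\subset U$; compare [6, 7]. Part (b) below is a topological inner estimate.

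THEOREM 5.1. *For every problem (CVP), the following hold.*

(a) *$b_\infty(W)=b(W)+b(\Sigma)-1$.*

(b) *If $W\ne\emptyset$, the restriction $H^*(\Sigma)\to H^*(\Sigma_W)$ is injective. In particular, $\Sigma_W$ meets every component of $\Sigma$.*

*Proof.* Part (a) follows from Theorem 2.1(iii).

For (b), let $\alpha\in H^k(\Sigma)$ vanish on $\Sigma_W$. By (T4), extend $\alpha$ to a neighbourhood $O$ of $\Sigma$ in the unit sphere. For large $r$, the map $x\mapsto x/\|x\|$ sends $U\cap\{\|x\|\ge r\}$ into $O$. The pullback of the extension restricts to $\alpha$ on $C$, so it is the class in $H^k_\infty(U)$ corresponding to $\alpha$. By (T4), the extension vanishes near $\Sigma_W$. Hence this class restricts to zero in $H_\infty^k(W)$. Since $W\ne\emptyset$, parts (ii) and (iii) of Theorem 2.1 give $\alpha=0$. ■

For a nonempty set $I$ of objectives, put

$$h_I=\max\{f_i\ (i\in I),\ g_1,\dots,g_m\}.$$

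By [11, Lemma 3.1], applied to $\max_{i\in I}f_i$, the function $h_I$ is 0-coercive on $X$ if and only if $\bigcap_{i\in I}C_i=\{0\}$. In that case, call $I$ *coercive*. The noncoercive sets form a simplicial complex $\mathcal N$.

THEOREM 5.2. *Suppose that no $C_i$ contains a line, as is the case when $X_0$ contains no line.*

(a) *$H^*(\Sigma)\cong H^*(\mathcal N)$. Hence $H_c^k(W)\cong\tilde H^{k-1}(\mathcal N)$ for all $k\ge0$.*

(b) *Let $d\ge0$, and suppose that $W\cap\{\|x\|>r\}$ has covering dimension at most $d$ for some $r$. Then every coercive set of objectives contains a coercive subset with at most $d+1$ elements.*

*Proof.* (a) The sets $C_i\cap\Sigma$ form a finite closed cover of $\Sigma$ with nerve $\mathcal N$. Their nonempty intersections are homeomorphic to compact convex sets, because the cones are pointed. The nerve theorem and Theorem 2.1 apply.

(b) Let $I$ be a minimal coercive set with $k\ge2$ elements. Let $W_I\subset W$ and $U_I$ be the sets associated with the objectives in $I$. The noncoercive subsets of $I$ form the boundary of a $(k-1)$-simplex. By (a), $H_c^{k-1}(W_I)\ne0$.

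Every class in this group extends to $U_I$ by Theorem 2.1. It therefore vanishes on $W_I\cap\{\|x\|\le r\}$, since $U_I\cap\{\|x\|\le r\}$ is compact and star-shaped. By (T1), $H^{k-1}_c(W_I\cap\{\|x\|>r\})\neq0$. Cohomology vanishes in degrees above the covering dimension, so $k-1\le d$. ■

*Remark 5.1.* The bound in (b) does not depend on $n$, $l$ or $m$, and it is sharp. For $f(x)=x$ on $\mathbb R_+^{d+1}$, the set $W$ is the $d$-dimensional boundary of the orthant, and only the full family is coercive. Also, under the hypothesis of Theorem 5.2, the number $b_\infty(W)-b(W)$ depends only on the vertices and edges of $\mathcal N$. It is thus determined by testing single objectives and pairs for coercivity.

## 6. APPLICATION II: CONVEX POLYNOMIAL PROBLEMS

In this section, $X=\mathbb R^n$, and all $f_i$ and $g_j$ are convex polynomials on $\mathbb R^n$. We use the original objectives, not the normalized ones of Section 2. Hieu [10] proved that $W$ is connected, answering part of a question of Yen. We determine its proper homotopy type, likewise without boundedness or a constraint qualification.

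THEOREM 6.1. *If the objectives and constraints are convex polynomials and $W\ne\emptyset$, then $W$ is contractible and is properly homotopy equivalent to the cone $C$.*

*Proof.* By Theorem 4.1, it suffices to prove that $W$ is contractible. We use induction on $n$. If $(H_2)$ holds, Lemma 4.2 applies. Otherwise, choose coordinates $(p,t)$ in which $u=(0,1)$ lies in every $C_i$.

Let $q$ be any of the objectives or constraints. It is bounded above on a ray with direction $u$, so it is nonincreasing on every line with that direction. A nonincreasing convex polynomial in one variable is affine. Its slope is the value at $u$ of the recession function of $q$, which does not depend on $p$. Thus

$$q(p,t)=q(p,0)-\alpha_qt,\qquad\alpha_q\ge0 .$$

Let $X''\subset\mathbb R^{n-1}$ be defined by the constraints with $\alpha_q=0$. Then $X_0$ is either $X''\times\mathbb R$ or the epigraph over $X''$ of a continuous function.

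A point $(p,t)\in X_0$ is strictly dominated if and only if some $p'\in X''$ strictly improves on $p$ in all objectives with $\alpha_q=0$. Indeed, the remaining objectives and constraints are handled by taking the last coordinate large. Since $W\ne\emptyset$, at least one objective has $\alpha_q=0$. These objectives define a convex polynomial problem on $X''$, whose weakly efficient set $W''$ satisfies

$$W=\{(p,t)\in X_0:p\in W''\}.$$

So $W''\ne\emptyset$, and $W$ deformation retracts vertically onto a copy of $W''$. By induction, $W''$ is contractible. ■

## 7. CONCLUSIONS

The compactness criterion of Deng and of Huang and Yang is the lowest case of a general relation between the weakly efficient set and the recession cones of the individual objectives. At the level of cohomology, this relation holds for all l.s.c. extended vector-valued convex problems. For continuous tame problems, it leads to a complete list of proper homotopy types, each realized by a semialgebraic problem. The classification is not claimed for discontinuous or nontame data. Example 3.1 shows that discontinuous objectives can create holes even in a jointly coercive problem.
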